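# Consistent Offline Evaluation of Heavy-Tailed Bandits under Lagged Drift: The Lai–Robbins Constant Can Be Approached but Not Attained

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an anytime bandit policy can have optimal regret under stationary rewards and still produce logs that evaluate other policies correctly when the rewards drift. Rewards have only a bounded $p$-th moment, $p\in(1,2]$, and the quantity to estimate is the running average value of a target policy. We propose ratcheted auditing (RA), a wrapper that adds at most $\eta\log T$ expected pulls per arm to any base policy in stationary environments, for any $\eta>0$. Its logs give strongly consistent estimates under arbitrary drift, provided the environment reacts to the learner with a lag that grows faster than $\log\log t$. Every drift fixed in advance qualifies. Both restrictions are sharp. No logarithmic-regret policy with the exact Lai–Robbins constant on a non-degenerate suboptimal arm admits an estimator that is consistent under all drift fixed in advance. With lag $O(\log\log t)$, strong consistency forces $\omega(\log T\log\log T)$ pulls of every non-degenerate arm whose moment bound is slack. The consistency is pointwise in the environment, as it must be at logarithmic regret.

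## 1 INTRODUCTION

Recommendation, advertising and trading systems use their data twice. They learn from it online, and they later use the logs to assess policies that were never deployed. Park, Cho and Lee (2026) studied this combination for heavy-tailed rewards. They proposed heavy Boltzmann exploration, whose closed-form propensities can be inserted into an inverse propensity weighting (IPW) estimator. Their evaluation bound assumes that the propensities are at least some $d>0$. A fixed floor on every arm forces linear regret, so their analysis leaves open whether one policy can serve both purposes.

The question has substance only when the stationary model can fail. Under stationarity, sample means evaluate every target from any log in which all arms keep being pulled, and no propensities are needed. Randomization protects against drift. For example, the stock-market experiment of Park et al. compares IPW with the average of a fixed sequence of returns.

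There is an apparent obstruction. An anytime policy with logarithmic regret pulls an inferior arm a bounded number of times, on average, between rounds $T/2$ and $T$. Those rounds carry half of the value to be estimated. Consistent evaluation therefore seems to require more than logarithmic regret. We show that it does not. Our contributions are as follows.

- **Consistency at arbitrarily small cost.** RA adds at most $\eta\log T$ expected pulls per arm in stationary environments. Its estimator is strongly consistent whenever the environment's reaction lag is $\omega(\log\log t)$. The reward laws may change arbitrarily from round to round. The wrapper needs no knowledge of the moment parameters or the lag, and it preserves closed-form propensities.
- **The cost cannot be zero.** If some suboptimal arm is non-degenerate, the Lai–Robbins constant is the infimum of the regret constants compatible with consistent evaluation, and no logarithmic-regret policy attains it.
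- **A sharp threshold for the lag.** With lag $O(\log\log t)$, strong consistency costs $\omega(\log T\log\log T)$ pulls of each non-degenerate arm whose moment bound is slack. Any budget of that size suffices.

## 2 PRELIMINARIES

There are $K\ge2$ arms and no known horizon. The log $H_t$ holds the actions, observed rewards and random numbers of the policy through round $t$. Before round $t$, the environment chooses laws $P_{t,1},\dots,P_{t,K}$ as a function of $H_{t-1}$. Each reward $X_{t,i}\sim P_{t,i}$ is generated from a fresh uniform variable. The policy chooses $I_t$ from $H_{t-1}$ and fresh random numbers, and observes $X_{t,I_t}$. Randomized environments are covered by conditioning on their seed. We assume the following throughout.

**Assumption 1** (Heavy-tailed rewards (Bubeck et al., 2013))**.** *For some $p\in(1,2]$ and $\nu>0$, every $P_{t,i}$ belongs to $\mathcal L:=\{P:\int|x|^p\,dP\le\nu\}$.*

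**Definition 1** (Lag)**.** *An environment has lag $(d_t)$, for integers $d_t\ge1$, if the laws of round $t$ depend only on $H_{t-d_t}$, which is empty when $t\le d_t$. It is **lagged** if this holds with $d_t/\log\log t\to\infty$. It is **oblivious** if the laws do not depend on the log, and **stationary** if $P_{t,i}=P_i$ for all $t$.*

Oblivious environments are lagged. They include every bounded array of rewards fixed in advance. A law is *non-degenerate* if it is not a point mass.

**Regret.** In a stationary environment, let $\mu_i$ be the mean of $P_i$, $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. Let $N_i(T)$ count the pulls of arm $i$, and let $R_T=\sum_i\Delta_i\mathbb E N_i(T)$. A policy is *logarithmic* if $R_T=O(\log T)$ in every stationary environment. For a suboptimal arm, put
$$c_i^*:=1\big/\inf\Big\{\mathrm{KL}(P_i\|Q):Q\in\mathcal L,\ \int x\,dQ\ge\mu^*\Big\}<\infty .$$
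Every logarithmic policy has $\liminf\mathbb EN_i(T)/\log T\ge c_i^*$ (Lemma 11). The anytime $\mathrm{KL}_{\inf}$-UCB policy of Agrawal et al. (2021), which knows $p$ and $\nu$, has $\limsup\mathbb EN_i(T)/\log T\le c_i^*$. We call $C^*:=\sum_{i:\Delta_i>0}\Delta_ic_i^*$ the Lai–Robbins constant.

**Evaluation.** Let $\mu_{t,i}$ be the mean of $P_{t,i}$. A target policy is a probability vector $w$, and its running value is
$$V_T(w)=\sum_iw_iV_{T,i},\qquad V_{T,i}=\frac1T\sum_{t\le T}\mu_{t,i}.$$
This is the quantity that IPW estimates. An estimator $(\hat V_{T,i})_i$ is a function of $H_T$. Its largest error over all targets is $\mathrm{err}_T:=\max_i|\hat V_{T,i}-V_{T,i}|$. It is *strongly consistent* in an environment if $\mathrm{err}_T\to0$ almost surely, and *weakly consistent* if $\mathrm{err}_T\to0$ in probability.

## 3 RELATED WORK

We discuss heavy-tailed bandits, inference from bandit logs, and the sources of our techniques.

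**Heavy Tails and Closed-Form Propensities.** Bubeck et al. (2013) obtained logarithmic regret under Assumption 1 with robust mean estimators. Wei and Srivastava (2020) reached the minimax order, and Agrawal et al. (2021) reached $C^*$. Explicit propensities are available for Maillard sampling (Bian and Jun, 2022), minimum empirical divergence policies (Baudry et al., 2023) and the policy of Park et al. (2026). Theorem 3 shows that explicit propensities alone do not make a log evaluable under drift.

**Inference from Bandit Logs.** Waudby-Smith et al. (2022) construct confidence sequences for the running value under drift, taking the logging policy as given. Hadad et al. (2021) and Liang and Bojinov (2023) obtain shrinking intervals from propensity floors that cost polynomial regret. Simchi-Levi and Wang (2023) determine the order of the trade-off between regret and estimation error under stationarity. Sahu and Wells (2026) study the price of inference on current effects under drift. Table 1 summarizes the costs. Its first three rows aim at stronger guarantees than consistency. To our knowledge, no anytime logarithmic policy was known to admit a consistent estimator under drift, even for bounded rewards fixed in advance.

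Table 1: Exploration Spent on Offline Evaluation in Stationary Environments

| Design | Exploratory pulls per arm | Guarantee |
|---|---|---|
| Constant floor (Park et al., 2026) | linear in $T$ | $\ell_1$ bound for IPW |
| Decaying floor (Hadad et al., 2021) | polynomial in $T$ | asymptotic normality, no drift |
| Mixture design (Liang and Bojinov, 2023) | polynomial in $T$ | shrinking confidence sequence |
| Uniform mixing and clipped IPW (Theorem 5(b)) | any $\omega(\log T\log\log T)$ | strong consistency, all drift |
| RA (Theorem 2) | $\eta\log T$, any $\eta>0$ | strong consistency, lagged drift |

**Techniques.** Occasional checks that intensify on suspicious data go back to continuous inspection plans (Dodge, 1943). Auer and Chiang (2016) and Auer et al. (2019) use randomly started tests of discarded arms. Our detection lemma uses a discrete form of Riesz's rising sun lemma. Switching between a reward model and IPW appears in Wang et al. (2017), where the switch depends on the importance weight. The lower bounds use a diagonal construction familiar from universal prediction (Ryabko, 1988) and the posterior splitting of Aumann and Maschler (1995). The new ingredient of RA is an audit rate that rises permanently after each epoch with an alarm, paired with a test whose false alarms are summable at bounded expected cost.

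## 4 PROPOSED METHOD

We first describe the policy and its estimator, and then state the guarantees and the matching impossibility results.

### 4.1 Algorithm

Epoch $k\ge0$ consists of the rounds $2^k\le t<2^{k+1}$, and $k(t)$ is the epoch of round $t$. Write $[x]_b=\max(-b,\min(x,b))$. RA takes an anytime base policy $\mathsf A$ and positive weights $\rho_0,\rho_1,\dots$ such that
$$\Gamma:=\rho_0+16\sum_{\ell\ge1}\rho_\ell\ell^2<\infty .$$
Let $\bar\rho=\sum_{\ell\ge1}\rho_\ell$ and $\alpha_k=2Kk\,e^{-\rho_0\sqrt k/8}+2K\bar\rho k^{-9}$. Let $k_0\ge2$ be the least integer such that
$$\frac{K(\rho_0+k^6+2\bar\rho k)}{2^k}\le\frac1{2k}\ \text{ for all }k\ge k_0,\qquad \sum_{k\ge2k_0}(128k^7+2\bar\rho k^2)\alpha_k\le\min(1,\rho_0).\tag{1}$$

RA interrupts $\mathsf A$ with three kinds of *audit*. *Pilots* estimate the means as if the environment were stationary. *Bursts* test these estimates and may raise an alarm. *Surveys* collect data for IPW after an alarm.

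**Algorithm 1** Ratcheted Auditing (RA)

> Follow $\mathsf A$ in the epochs $k<k_0$. At the start of each epoch $k\ge k_0$:
>
> 1. Set $J_k=1+{}$the number of earlier epochs containing an alarm.
> 2. Let $r_{k,i}$ and $r_{k,i,\ell}$ be the averages of $X$ and $[X]_\ell$ over the earlier pilots of arm $i$, or $0$ if there are none.
> 3. Call level $\ell\ge1$ *active* if $k\ge2k_0$ and $\ell\le k^{1/8}$.
> 4. Reserve disjoint subintervals of $[0,1]$. Each arm gets a pilot interval of length $\rho_02^{-k}$ and a survey interval of length $k^62^{-k}$, at non-random positions. Each triple $(i,\ell,\sigma)$, with $\ell$ active and $\sigma=\pm1$, gets a burst interval of length $\rho_\ell J_k2^{-k}$.
>
> In each round $t$ of the epoch, draw $U_t$ uniformly from $[0,1]$.
>
> 5. If $U_t$ lies in a pilot interval, a burst interval or, while on alert, a survey interval, cancel any running burst and begin that audit in this round. Otherwise continue the running burst. If there is none, let $\mathsf A$ play. The policy $\mathsf A$ sees only its own rounds.
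> 6. A pilot or survey is a single pull of its arm.
> 7. A burst $(i,\ell,\sigma)$ pulls arm $i$ in consecutive rounds and keeps the sum $S$ of the increments
> $$Y_t=\sigma\big([X_{t,i}]_\ell-r_{k,i,\ell}\big)-2/\ell .$$
> It raises an *alarm* if $S\ge5\ell^3\log k$. It ends at an alarm, when a pull leaves $S\le0$, after $k$ pulls, or at the end of the epoch.
> 8. An alarm in epoch $k$ puts RA *on alert* from the next round through the end of epoch $2k$.

Since $J_k\le k$, condition (1) ensures that the intervals fit. For $k=k(t)\ge k_0$, the propensities are
$$\pi_{t,i}=f_t+(1-Kf_t)\pi^\circ_{t,i},\qquad f_t=2^{-k}\Big(\rho_0+k^6\mathbf 1\{\text{alert}\}+2J_k\sum_{\ell\text{ active}}\rho_\ell\Big).$$
Here $\pi_t^\circ$ is the point mass on the arm of the running burst if there is one, and the action distribution of $\mathsf A$ otherwise.

**Estimator.** Let $\kappa=k(T)$ and $t_0=2^{\lceil\kappa/2\rceil}$. Let $\tau$ be the first alarm round in $[t_0,T]$, or $T$ if there is none. Let $\xi_{t,i}$ indicate that $U_t$ lies in the survey interval of arm $i$. Define
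$$\hat V_{T,i}=\frac1T\Bigg(\sum_{t=t_0}^{\tau}r_{k(t),i}+\sum_{t=\tau+1}^T\frac{2^{k(t)}}{k(t)^6}\,\xi_{t,i}\,[X_{t,i}]_{k(t)}\Bigg).\tag{2}$$
RA is on alert throughout $(\tau,T]$, so (2) uses only observed rewards. It trusts the stationary model until the first alarm in $[t_0,T]$ and uses clipped IPW afterwards.

### 4.2 Main Results

**Theorem 2** (Consistency at arbitrarily small cost)**.** *Let $\eta>0$. Run RA with any base policy $\mathsf A$ and weights $\rho_0=\eta/4$ and $\rho_\ell=\eta/(128\ell^4)$.*

*(i) In every stationary environment, for every arm $i$ and every $T$,*
$$\mathbb EN_i(T)\le\mathbb EN_i^{\mathsf A}(T)+\eta\log T,$$
*where $N_i^{\mathsf A}$ refers to $\mathsf A$ run alone.*

*(ii) The estimator (2) is strongly consistent in every lagged environment.*

*(iii) In every environment, the expected number of audit rounds up to $T$ is $O(K\log^7T)$, with a constant depending only on $\eta$.*

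The proof is in Section 5.1. Part (i) holds uniformly over instances. For $\eta\le1/K$ the added regret is at most $2\nu^{1/p}\log T$, so RA also preserves the minimax order $\nu^{1/p}K^{1-1/p}T^{1/p}$ whenever $\mathsf A$ has it. Next we show that no design achieves $\eta=0$.

**Theorem 3** (Exact optimality rules out consistency)**.** *Suppose that a logarithmic policy admits an estimator that is weakly consistent in every oblivious environment. Then, in every stationary environment, every suboptimal arm $i$ with a non-degenerate law satisfies*
$$\limsup_{T\to\infty}\mathbb P\{N_i(T)\le c\log T\}<1\ \text{ for every }c<\infty,\qquad \liminf_{T\to\infty}\frac{\mathbb EN_i(T)}{\log T}>c_i^* .$$

The proof is in Appendix E. The first conclusion says that $N_i(T)/\log T$ cannot concentrate on any bounded interval. In RA, the counter $J_k$ supplies this unbounded randomness. The two theorems together determine the price of evaluation.

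**Corollary 4.** *Consider the logarithmic policies that admit an estimator that is strongly consistent in every lagged environment. At every stationary environment with a non-degenerate suboptimal arm, the infimum of $\limsup R_T/\log T$ over these policies equals $C^*$ and is not attained.*

The condition on the lag is also sharp.

**Theorem 5** (The lag threshold)**.**

*(a) Let $d_t=O(\log\log t)$. Suppose that a policy admits an estimator that is strongly consistent in every environment with lag $(d_t)$. Then, in every stationary environment, every arm with a non-degenerate law and $\int|x|^p\,dP_i<\nu$ satisfies*
$$\frac{N_i(T)}{\log T\log\log T}\to\infty\quad\text{almost surely.}$$

*(b) Let $g(T)/(\log T\log\log T)\to\infty$. Any base policy can be given at most $g(T)$ expected audits per arm, for all large $T$, so that clipped IPW is strongly consistent in every environment.*

The proof is in Appendix F. Part (b) is the standard martingale analysis of IPW, included to show that (a) is tight. That analysis makes no use of the lag. By part (a), no such analysis can establish Theorem 2.

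Theorem 2 gives no rate. No logarithmic policy admits an estimator that is consistent uniformly over oblivious environments (see the remark after Lemma 12). Any fixed accuracy, however, can be guaranteed uniformly over environments and over time.

**Theorem 6** (Uniform accuracy)**.** *Fix $K,p,\nu$, numbers $\varepsilon,\delta\in(0,1)$, and a sequence with $d_t/\log\log t\to\infty$. There are weights for RA and a number $T_0$ such that, in every environment with lag $(d_t)$,*
$$\mathbb P\{\mathrm{err}_T\le\varepsilon\text{ for all }T\ge T_0\}\ge1-\delta .$$
*In stationary environments, $\mathbb EN_i(T)\le\mathbb EN_i^{\mathsf A}(T)+C\log(3/\delta)\log T$, where $C$ depends only on $p,\nu,\varepsilon$.*

The proof is in Appendix G.

## 5 REGRET AND EVALUATION ANALYSIS

The proof of Theorem 2 rests on four lemmas, proved in Appendices B–D for arbitrary weights with $\Gamma<\infty$. The first controls the cost.

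**Lemma 7** (Audit cost)**.** *In a stationary environment, the expected number of audit pulls of each arm up to round $T$ is at most $\Gamma\log_2T$.*

**Windows.** Fix a level $\ell$ and a lag with $d_t/\log\log t\to\infty$. Let $D_k$ be the least power of two with $D_k\ge10\ell^4\log k$. Choose $k_1$ so that, in every epoch $k\ge k_1$, level $\ell$ is active, $D_k\le k$, and $D_k\le d_t$ for all rounds $t$ of the epoch. For the analysis only, cut these epochs into *windows* of $D_k$ rounds, each of *weight* $D_k2^{-k}$.

Let $z_{t,i}=\int[x]_\ell\,dP_{t,i}$. A window $W$ in epoch $k$ is *bad* if
$$\Big|\sum_{t\in W}(z_{t,i}-r_{k,i,\ell})\Big|\ge\frac{4D_k}{\ell}\quad\text{for some arm }i .$$
Because of the lag, all the laws in a window are determined before it starts. In particular, so is whether it is bad.

**Lemma 8** (Detection)**.** *Given the past, a bad window in epoch $k$ contains an alarm with probability at least $\lambda_\ell J_kD_k2^{-k}$, where $\lambda_\ell=\rho_\ell/(32\ell^2)$.*

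A window in epoch $k$ belongs to *stage $j$* if $J_k=j$ and no alarm precedes it in that epoch. The *exposure* $E_j$ is the total weight of the bad, alarm-free windows of stage $j$.

**Lemma 9** (Exposure)**.** *For all $j\ge1$ and $\theta>0$, $\ \mathbb P\{E_j>\theta\}\le e^{-\lambda_\ell j\theta}$.*

Let $e_T$ be the total weight of the bad windows contained in $[t_0,\tau-1]$. These windows are alarm-free and belong to stage $J_{\lceil\kappa/2\rceil}$, so $e_T$ is at most the exposure of that stage.

**Lemma 10** (Error)**.** *There is a deterministic sequence $\zeta_T\to0$, depending only on $\ell,p,\nu$, with the following property. For each $\gamma>0$ there is $T_1$, the same for all environments with the given lag, such that with probability at least $1-\gamma$,*
$$\mathrm{err}_T\le2\nu\ell^{1-p}+5/\ell+2\ell e_T+\zeta_T\quad\text{for all }T\ge T_1 .$$

### 5.1 Proof of Theorem 2

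(i) The chosen weights give $\Gamma=\eta/4+\eta\pi^2/48\le\eta\log2$. By Lemma 7, audits contribute at most $\eta\log T$ expected pulls of arm $i$. Whether a round goes to $\mathsf A$ is decided before $\mathsf A$ acts and independently of that round's rewards. The rounds of $\mathsf A$ therefore form an initial segment, of length at most $T$, of an ordinary run of $\mathsf A$. They contribute at most $\mathbb EN_i^{\mathsf A}(T)$.

(ii) Fix $\ell$. By Lemma 9 and the Borel–Cantelli lemma, almost surely every $E_j$ is finite and $E_j\to0$. If $J_k\to\infty$, then $e_T\to0$ because $E_j\to0$. Otherwise $J_k$ is eventually equal to some $j$. Then $e_T$ is bounded by a tail of the convergent series $E_j$, and again $e_T\to0$ because $t_0\to\infty$. Letting $\gamma\to0$ in Lemma 10 gives
$$\limsup_T\mathrm{err}_T\le2\nu\ell^{1-p}+5/\ell\quad\text{almost surely.}$$
Now let $\ell\to\infty$.

(iii) Bursts last at most $k$ rounds and $J_k\le k$. So each arm receives at most $\rho_0+k^6+2\bar\rho k^2$ expected audit pulls in epoch $k$. Sum over $k\le\log_2T$. $\square$

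**Remark.** RA escapes the obstruction of Section 1 because, when it is not on alert, it only tests an estimate. It does not build a new one in each epoch. A single episode of drift will probably be missed, but finitely many episodes do not affect the limit. Infinitely many episodes trigger infinitely many alarms. The audit rate then diverges, and later episodes are caught early. Lemma 9 requires a union bound only over alarms, not over epochs, which is why no factor $\log\log T$ appears.

## 6 CONCLUSION

Under a bounded $p$-th moment and lagged drift, consistent offline evaluation is compatible with a regret constant arbitrarily close to $C^*$. It is incompatible with $C^*$ itself whenever a suboptimal arm is non-degenerate, and the required lag is sharp at the scale $\log\log t$. The evaluation guarantees are asymptotic. We have not optimized $k_0$ or $T_0$, which are very large, and we make no empirical claims.

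# Supplementary Materials

## A Auxiliary Lemmas

Besides the inequalities of Hoeffding and Doob, we use the following standard results.

- **Ville's inequality.** A nonnegative supermartingale satisfies $\mathbb P\{\sup_nM_n\ge x\}\le\mathbb EM_0/x$.
- **Lévy's Borel–Cantelli lemma.** For a filtration $(\mathcal G_k)$ and events $A_k\in\mathcal G_{k+1}$, almost surely finitely many $A_k$ occur if and only if $\sum_k\mathbb P(A_k\mid\mathcal G_k)<\infty$.
- **Von Bahr and Esseen (1965).** Martingale differences satisfy $\mathbb E|\sum_jZ_j|^p\le2\sum_j\mathbb E|Z_j|^p$ for $p\in[1,2]$.
- **Freedman (1975).** If $M_0=0$, the increments of a martingale $M$ are bounded by $b$, and their conditional variances sum to at most $v$, then $\mathbb P\{\max_n|M_n|\ge x\}\le2\exp(-x^2/(2v+2bx/3))$.

**Lemma 11** (Lai and Robbins, 1985; Burnetas and Katehakis, 1996)**.** *For a logarithmic policy, a stationary environment, a suboptimal arm $i$ and any $c<c_i^*$, we have $\mathbb P\{N_i(T)\le c\log T\}\to0$.*

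*Proof.* We may assume $0<c<c_i^*$. Choose $Q\in\mathcal L$ with mean at least $\mu^*$ and $c\,\mathrm{KL}(P_i\|Q)<1$. Here $\mu^*<\nu^{1/p}$, since otherwise $Q$ would be the point mass at $\nu^{1/p}$ and the divergence would be infinite. Mixing in a little of that point mass, we may take the mean of $Q$ to exceed $\mu^*$.

Fix $a$ with $c\,\mathrm{KL}(P_i\|Q)<a<1$. By the strong law, with probability tending to one the log-likelihood ratio of the first $n$ rewards of arm $i$ is at most $a\log T$ for all $n\le c\log T$. Let $\mathbb P'$ refer to the environment with $Q$ in place of $P_i$. A change of measure gives
$$\mathbb P\{N_i(T)\le c\log T\}\le o(1)+T^a\,\mathbb P'\{N_i(T)\le c\log T\}.$$
Arm $i$ is uniquely optimal under $\mathbb P'$, so the last probability is $O(\log T/T)$ by Markov's inequality. $\square$

For a fixed arm $i$, let $n_k$ denote its number of pulls in epoch $k$.

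**Lemma 12** (Two environments)**.** *Suppose that an oblivious environment uses $P_i$ for arm $i$ throughout epoch $k$, and that $\mathbb P\{n_k\le m\}\ge1/2$. Form a second environment by replacing $P_i$ in that epoch with a law $Q\ge P_i/2$ whose mean differs by $g_0>0$. At $T=2^{k+1}-1$, every estimator has $\mathrm{err}_T\ge g_0/4$ with probability at least $2^{-m}/4$ in one of the two environments.*

*Proof.* The two values of $V_{T,i}$ differ by more than $g_0/2$. Let $A$ be the event that $n_k\le m$ and $\hat V_{T,i}$ is at distance less than $g_0/4$ from the first value. If $\mathbb P(A)<1/4$, the first environment has the stated property. Otherwise $A$ has probability at least $2^{-m}/4$ in the second environment, because $Q\ge P_i/2$. On $A$, the error there exceeds $g_0/4$. $\square$

**Remark.** Under a logarithmic policy, a suboptimal arm has $\mathbb En_k\le m/2$ for some $m$ and infinitely many $k$. Markov's inequality and Lemma 12 then rule out consistency that is uniform over oblivious environments.

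## B Proof of Lemma 7

**Step 1: Pilot estimates.** Call an epoch $k\ge2k_0$ *calibrated* if $|r_{k,i,\ell}-\int[x]_\ell\,dP_i|\le1/\ell$ for all arms and active levels. The pilot times depend only on $(U_t)$ and are independent of the rewards. The number $N$ of earlier pilots of arm $i$ is a sum of independent Bernoulli variables with total mean $\rho_0(k-k_0)\ge\rho_0k/2$. By Hoeffding's inequality, a given pair $(i,\ell)$ fails with probability at most
$$2\,\mathbb Ee^{-N/(2\ell^4)}\le2e^{-\rho_0k/(8\ell^4)}\le2e^{-\rho_0\sqrt k/8}.$$
We used $1-e^{-x}\ge x/2$ on $[0,1]$ and $\ell^4\le\sqrt k$. Hence epoch $k$ is uncalibrated with probability at most $2Kk\,e^{-\rho_0\sqrt k/8}\le\alpha_k$.

**Step 2: One burst in a calibrated epoch.** Given the past, the increments of a level-$\ell$ burst are i.i.d. They satisfy $\mathbb EY\le-1/\ell$ and $|Y|\le4\ell$, and they lie in an interval of length $2\ell$. The final sum is at least $-4\ell$. Optional stopping therefore bounds the expected length of the burst by $4\ell^2$.

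By Hoeffding's lemma, $\mathbb Ee^{2Y/\ell^3}\le\exp(-2/\ell^4+2/\ell^4)=1$. By Ville's inequality, the burst raises an alarm with probability at most $e^{-10\log k}=k^{-10}$.

**Step 3: Alarms.** Given the past, the expected number of bursts in epoch $k$ is at most $2K\bar\rho J_k\le2K\bar\rho k$. By Steps 1 and 2, the epoch contains an alarm with probability at most $\alpha_k$. By (1), $\mathbb EJ_k\le1+\sum_{k'\ge2k_0}\alpha_{k'}\le2$.

**Step 4: Summation.** Fix an arm. Its expected audit pulls are bounded as follows.

- Pilots cost $\rho_0$ per epoch.
- Bursts in calibrated epochs cost at most $\mathbb EJ_k\sum_\ell2\rho_\ell\cdot4\ell^2\le16\sum_\ell\rho_\ell\ell^2$ per epoch.
- Bursts in epoch $k$, on the event that it is uncalibrated, cost at most $2\bar\rho k^2\alpha_k$.
- Surveys caused by alarms in epoch $k$ cost at most $(k+1)(2k)^6\alpha_k\le128k^7\alpha_k$.

By (1), the last two items sum over all epochs to at most $\rho_0$. There are no audits if $k(T)<k_0$. Otherwise at most $k(T)-1$ epochs contain audits, and the total is at most $(k(T)-1)\Gamma+\rho_0\le\Gamma\log_2T$. $\square$

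## C Proofs of Lemmas 8 and 9

### C.1 Proof of Lemma 8

Condition on everything before the window, and write $D=D_k$. The laws in the window are now fixed. Its rewards, observed or not, are independent of one another and of its variables $U_t$. Choose $i$ and $\sigma$ with $\sigma\sum_{t\in W}(z_{t,i}-r_{k,i,\ell})\ge4D/\ell$. Let $S_0=0,S_1,\dots,S_D$ be the partial sums, over the whole window, of the increments $Y_t$ for $(i,\ell,\sigma)$.

**Step 1: The total is large.** We have $\mathbb ES_D\ge2D/\ell$ and $\mathrm{Var}\,S_D\le D\ell^2$. By Chebyshev's inequality, $S_D\ge D/\ell$ with probability at least $1-\ell^4/D\ge1/2$.

**Step 2: Many starting points lead to an alarm.** Call $s\in\{0,\dots,D-1\}$ *good* if $S_t>S_s$ for all $s<t\le D$ and $S_D-S_s\ge D/(2\ell)$.

Suppose that $S_D\ge D/\ell$. For $y\in[0,D/(2\ell))$, let $s(y)$ be the last index with $S_{s(y)}\le y$. This index is good. If $s(y)=s$, then $S_s\le y<S_{s+1}\le S_s+4\ell$. So each index accounts for a set of values $y$ of length at most $4\ell$, and at least $D/(8\ell^2)$ indices are good. With Step 1, the expected number of good indices is at least $D/(16\ell^2)$.

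**Step 3: A burst starts at a good index.** Let $A_s$ be the event that $U_t$ lies in the burst interval of $(i,\ell,\sigma)$ in round $s+1$ of the window, and outside all reserved intervals in its other rounds. These events are disjoint and independent of the rewards. By (1) and $D\le k$,
$$\mathbb P(A_s)\ge\tfrac12\rho_\ell J_k2^{-k}.$$
If $s$ is good and $A_s$ occurs, the burst is not cancelled and its sum stays positive. Since $D/(2\ell)\ge5\ell^3\log k$ and $D\le k$, it raises an alarm inside the window. Summing over $s$ gives probability at least $\rho_\ell J_kD2^{-k}/(32\ell^2)$. $\square$

### C.2 Proof of Lemma 9

Start a process at $1$. At the end of each bad window of stage $j$, of weight $x$, multiply it by
$$e^{\lambda_\ell jx}\,\mathbf 1\{\text{the window contains no alarm}\}.$$
Whether a window is bad and of stage $j$ is determined before it starts. By Lemma 8, each factor has conditional mean at most $e^{\lambda_\ell jx}(1-\lambda_\ell jx)\le1$. The process is thus a nonnegative supermartingale.

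A window of stage $j$ that contains an alarm is the last window of that stage. So if $E_j>\theta$, the process exceeds $e^{\lambda_\ell j\theta}$ at some finite time. Ville's inequality completes the proof. $\square$

## D Proof of Lemma 10

Put $\beta_b=\nu b^{1-p}$. Every law in $\mathcal L$ satisfies $\mathbb E|X-[X]_b|\le\beta_b$ and $\mathbb E|X|\le\nu^{1/p}$.

**Step 1: Clipping the pilots.** Let $G_n=|X-[X]_\ell|$ at the $n$-th pilot of arm $i$. Let $\bar G_n\le\beta_\ell$ be its mean given the past and the fact that this pilot takes place. Then $M_n=\sum_{j\le n}(G_j-\bar G_j)$ is a martingale whose increments have $p$-th moments at most $2^p\nu$. The inequalities of Doob and of von Bahr and Esseen give
$$\mathbb P\Big\{\max_{n\le2^{s+1}}|M_n|>2^s/\ell\Big\}\le2^{p+2}\nu\ell^p\,2^{-s(p-1)},$$
which is summable in $s$. The number of pilots tends to infinity almost surely, and its law does not depend on the environment. Hence there is $k_2$, the same for all environments, such that with probability at least $1-\gamma/2$,
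$$|r_{k,i}-r_{k,i,\ell}|\le\beta_\ell+1/\ell\quad\text{for all }i\text{ and }k\ge k_2.\tag{3}$$

**Step 2: Surveys.** In epoch $k$, whether or not RA is on alert, the variables
$$2^kk^{-6}\xi_{t,i}[X_{t,i}]_k-\int[x]_k\,dP_{t,i}$$
are martingale differences with second moments at most $2^kk^{-4}$. By Doob's inequality, some partial sum within the epoch exceeds $2^k/k$ in absolute value with probability at most $k^{-2}$. Increase $k_2$ so that, with probability at least $1-\gamma/2$, this happens for no arm and no $k\ge k_2$.

**Step 3: Combination.** Work on both events, and let $\kappa\ge2\max(k_1,k_2)$. We split $T(\hat V_{T,i}-V_{T,i})$ into three ranges of rounds.

The rounds before $t_0$ contribute at most $\nu^{1/p}t_0$ in absolute value.

By Step 2, the rounds after $\tau$ contribute at most
$$\sum_{k=\lceil\kappa/2\rceil}^{\kappa}\frac{2^{k+1}}{k}+T\beta_{\kappa/2}\le\frac{8T}{\kappa}+T\beta_{\kappa/2}.$$

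The remaining rounds contribute $\sum_{t=t_0}^\tau(r_{k(t),i}-\mu_{t,i})$. By (3), replacing each term with $r_{k(t),i,\ell}-z_{t,i}$ changes the sum by at most $T(2\beta_\ell+1/\ell)$. Each new term has absolute value at most $2\ell$. We group the new terms by window.

- Windows inside $[t_0,\tau-1]$ that are not bad contribute at most $4T/\ell$ in total.
- Bad windows inside $[t_0,\tau-1]$ contain at most $2^\kappa e_T\le Te_T$ rounds, and contribute at most $2\ell Te_T$.
- The window containing $\tau$ contributes at most $2\ell\kappa$.

Dividing by $T$ proves the lemma with $\zeta_T=(\nu^{1/p}t_0+2\ell\kappa)/T+8/\kappa+\beta_{\kappa/2}$. $\square$

## E Proofs of Theorem 3 and Corollary 4

**Step 1: A nearby law.** Let
$$h(x)=\mathbf 1\{x>\mu_i\}-P_i((\mu_i,\infty)).\tag{4}$$
Then $|h|\le1$ and $\int h\,dP_i=0$. Since $P_i$ is non-degenerate, $\int xh\,dP_i=\int(x-\mu_i)_+\,dP_i>0$. The two laws $(1\pm h/2)P_i$ average to $P_i$, so one of them lies in $\mathcal L$. Call it $Q$. It satisfies $P_i/2\le Q\le3P_i/2$, and its mean differs from $\mu_i$ by some $g_0>0$.

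**Step 2: Finite modifications keep exploration sparse.** Suppose, contrary to the first claim, that $\mathbb P\{N_i(T)\le c\log T\}\to1$ along a sequence of times, for some $c>0$. Fix an integer $m>2c$.

Consider an environment obtained by replacing $P_i$ with $Q$ in finitely many epochs. The law $\mathbb P'$ of its log has a bounded density with respect to $\mathbb P$. So $\mathbb P'\{N_i(T)\le c\log T\}\to1$ along the same sequence. The sum $\sum_{k<k(T)}\min(n_k,m)$ is at most $N_i(T)$ and at most $m\,k(T)$. Therefore
$$\liminf_{\kappa\to\infty}\frac1\kappa\sum_{k<\kappa}\mathbb E'\min(n_k,m)\le c<m/2 .$$
It follows that $\mathbb P'\{n_k\le m\}\ge1/2$ for infinitely many $k$.

**Step 3: Diagonalization.** Start from the stationary environment and repeat the following. By Step 2, choose an epoch $k$, later than all those chosen before, with $\mathbb P'\{n_k\le m\}\ge1/2$ in the current environment. Apply Lemma 12, and keep whichever of its two environments makes the estimator fail at the end of epoch $k$.

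Later modifications do not affect the law of the log up to that time. In the limiting oblivious environment, $\mathrm{err}_T\ge g_0/4$ with probability at least $2^{-m}/4$ for infinitely many $T$. This contradicts weak consistency and proves the first claim.

**Step 4: The constant.** Let $Z_T=N_i(T)/\log T$. Lemma 11 gives $\mathbb E(c_i^*-Z_T)_+\to0$. If $\liminf\mathbb EZ_T\le c_i^*$, then along a subsequence
$$\mathbb E(Z_T-c_i^*)_+=\mathbb EZ_T-c_i^*+\mathbb E(c_i^*-Z_T)_+\to0 .$$
Thus $\mathbb P\{Z_T\le c_i^*+1\}\to1$ along that subsequence, contradicting the first claim. This proves Theorem 3.

**Step 5: The corollary.** By Theorem 2, RA with $\mathrm{KL}_{\inf}$-UCB as its base belongs to the stated class and has $\limsup R_T/\log T\le C^*+\eta\sum_i\Delta_i$. For any policy in the class, Lemma 11 gives $\liminf\mathbb EN_i(T)/\log T\ge c_i^*$ for every suboptimal arm. Theorem 3 makes this strict for at least one arm, so $\liminf R_T/\log T>C^*$. $\square$

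## F Proof of Theorem 5

### F.1 Part (a)

We construct a randomized drifting environment whose log has exactly the stationary law.

**Step 1: Hidden signs.** With $h$ as in (4), choose $u_0\in(0,1]$ so small that both laws $P^\pm=(1\pm u_0h)P_i$ lie in $\mathcal L$. This is possible because the moment bound is slack. Their means are $\mu_i\pm g_0$ for some $g_0>0$, and their average is $P_i$.

In round $t$, arm $i$ will have law $P^{s_t}$ for a hidden sign $s_t$. The other arms stay stationary. The *augmented log* is the log together with the signs of the rounds in which arm $i$ was pulled. If the signs are independent and uniform, the log has the stationary law.

**Step 2: The environment.** Choose $C\ge1$ such that $d_t\le L_k:=\lceil C\log k\rceil$ throughout every large epoch $k$. Fix $u\in(0,1/(4C)]$. For large $k$ we have $(1+u)^{L_k}\le2k^{1/4}\le\sqrt k$. In the finitely many earlier epochs, use independent uniform signs.

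Cut each large epoch into blocks of $L_k$ rounds that are alternately *idle* and *live*, starting with an idle one. Leftover rounds are idle. At least a third of the rounds are live. Draw an independent bit $B_k$ with $\mathbb P\{B_k=1\}=1/(4\sqrt k)$, and initialize $q=1/(4\sqrt k)$.

A live block is *tilted* if $q\le1/\sqrt k$ at its start. Outside tilted blocks the signs are independent and uniform. In a tilted block, let $\varphi(s)=\prod_t(1+us_t)$, with the product over the block. Relative to the uniform law, its sign vector has density
$$\varphi\ \text{ if }B_k=1,\qquad\frac{1-q\varphi}{1-q}\ \text{ if }B_k=0 .$$
Both are densities, since $\varphi$ has mean one and $q\varphi\le1$. After a tilted block, update
$$q\leftarrow q\prod_{t\text{ in the block}:\ I_t=i}(1+us_t).\tag{5}$$

Fix the seed, meaning the bits and all random numbers used to draw signs. The signs of a live block then depend only on actions taken before the preceding idle block. So every seed gives an environment with lag $(d_t)$.

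**Step 3: The drift is invisible.** We show by induction over blocks that $q$ is the conditional probability of $B_k=1$, given the augmented log and the earlier bits. Untilted blocks carry no information about $B_k$.

In a tilted block, the conditional density of the signs is $q\varphi+(1-q\varphi)=1$, so they are independent and uniform. Given all of them, $B_k=1$ has probability $q\varphi$. The data in the block depend on $B_k$ only through the signs. The signs of rounds in which arm $i$ was not pulled remain independent and uniform given the augmented log. Averaging $q\varphi$ over them gives (5), which completes the induction.

In every block, then, the signs are independent and uniform given the augmented log so far. Hence the log has the stationary law.

**Step 4: Consistency limits the hidden drift.** Call epoch $k$ *quiet* if $q\le1/\sqrt k$ throughout it, including at its end. The posterior $q$ is a nonnegative martingale. By Ville's inequality, each large epoch is quiet with conditional probability at least $3/4$. By the martingale strong law, almost surely at least $\kappa/2$ of the epochs $k\le\kappa$ are quiet for all large $\kappa$.

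The estimator is strongly consistent for every seed, so $\hat V_{T,i}-V_{T,i}\to0$ almost surely. The log has the stationary law, so also $\hat V_{T,i}\to\mu_i$ almost surely. Since $V_{T,i}=\mu_i+g_0T^{-1}\sum_{t\le T}s_t$, the average sign in epoch $k$ tends to $0$.

Let $A_k$ be the event that $B_k=1$ and epoch $k$ is quiet. On $A_k$ every live block is tilted with density $\varphi$. We may therefore take the signs of the epoch, on $A_k$, from an array of independent signs drawn in advance, with mean $u$ in live rounds and $0$ in idle rounds. By Hoeffding's inequality and the Borel–Cantelli lemma, the average of this array exceeds $u/4$ for all large $k$. So almost surely only finitely many $A_k$ occur.

**Step 5: Counting pulls.** Let $q_k$ be the final value of $q$ in epoch $k$. Let $\mathcal G_k$ be generated by the augmented log through epoch $k$ and the bits of earlier epochs. Then $A_k\in\mathcal G_{k+1}$ and $\mathbb P(A_k\mid\mathcal G_k)=q_k\mathbf 1\{k\text{ is quiet}\}$. By Lévy's lemma, $\sum_{k\text{ quiet}}q_k<\infty$ almost surely.

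By (5), $q_k\ge(1-u)^{n_k}/(4\sqrt k)$. Let $\mathcal Q_\kappa$ be the set of quiet epochs $k\le\kappa$. For some finite random $\Lambda$ and all large $\kappa$, Jensen's inequality gives
$$(1-u)^{|\mathcal Q_\kappa|^{-1}\sum_{k\in\mathcal Q_\kappa}n_k}\le\frac1{|\mathcal Q_\kappa|}\sum_{k\in\mathcal Q_\kappa}(1-u)^{n_k}\le\frac{\Lambda}{\sqrt\kappa}.$$
Using $|\mathcal Q_\kappa|\ge\kappa/2$ and $-\log(1-u)\le2u$, we obtain
$$\liminf_{\kappa\to\infty}\frac{N_i(2^{\kappa+1})}{\kappa\log\kappa}\ge\frac1{8u}\quad\text{almost surely.}$$
This event depends only on the log, so it has probability one in the stationary environment. Letting $u\to0$ along a sequence and using the monotonicity of $N_i$ proves (a). $\square$

### F.2 Part (b)

Choose $1\le b_k\uparrow\infty$ so slowly that $b_k\le k$ for $k\ge1$ and $b_\kappa^3\kappa\log\kappa\le g(T)$ for all large $T$, where $\kappa=k(T)$. In each round of a large epoch $k$, audit each arm with probability $a_k=b_k^32^{-k}\log k$, using disjoint events. Otherwise follow the base policy. The expected number of audits per arm is then at most $g(T)$ for large $T$.

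Estimate $\mu_{t,i}$ by $[X_{t,i}]_{b_k}/a_k$ if arm $i$ is audited and by $0$ otherwise, and average over $t$. The conditional bias is at most $\nu b_k^{1-p}$, which tends to $0$. In epoch $k$, the centered terms are bounded by $2b_k/a_k$, and their conditional variances sum to at most $2^kb_k^2/a_k$. For $\gamma\in(0,1]$, Freedman's inequality shows that some partial sum exceeds $\gamma2^k$ in absolute value with probability at most $2k^{-\gamma^2b_k/4}$.

These probabilities are summable for every $\gamma$. Since $\sum_{k\le k(T)}2^k\le2T$, the Borel–Cantelli lemma gives $\limsup\mathrm{err}_T\le2\gamma$ almost surely. Let $\gamma\to0$. $\square$

## G Proof of Theorem 6

Choose $\ell$ with $2\nu\ell^{1-p}+5/\ell\le\varepsilon/3$. Use the weights of Theorem 2 with $\eta=1$, except that
$$\rho_\ell=192\,\ell^3\log(3/\delta)/\varepsilon .$$
For $\theta=\varepsilon/(6\ell)$ we have $\lambda_\ell\theta=\log(3/\delta)$. Lemma 9 gives
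$$\mathbb P\Big\{\sup_jE_j>\theta\Big\}\le\sum_{j\ge1}(\delta/3)^j\le\delta/2 .$$
Outside this event, $2\ell e_T\le\varepsilon/3$ for all $T$.

Apply Lemma 10 with $\gamma=\delta/2$, and take $T_0\ge T_1$ such that $\zeta_T\le\varepsilon/3$ for all $T\ge T_0$. This proves the accuracy claim. Finally, $\Gamma\le1+3072\,\ell^5\log(3/\delta)/\varepsilon$. Lemma 7 and the argument for Theorem 2(i) give the bound on the number of pulls. $\square$
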